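# A Short Proof of the m-Sharpness SDEs Through the Mean of the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) tends to generalize better when its perturbations are computed on smaller micro-batches. Luo, Harandi, Phung and Le account for this with a stochastic differential equation (SDE) that approximates m-SAM with weak error $O(\eta+\rho^2)$, where $\eta$ is the learning rate and $\rho$ the perturbation radius. We give a short, self-contained proof of their theorem, covering all six of their SAM variants at once. The iterates and the SDE concentrate around one deterministic path, so it suffices to track their means, which Taylor's formula and Gronwall's inequality do. The proof needs no semigroup expansion, moment matching, mollification, or differentiation of a flow with respect to its starting point. It also dispenses with one of the two regularity conditions in the original theorem.

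## 1 Introduction

Fitting a model to $n$ examples with losses $f_1,\dots,f_n$ means solving

$$\min_{x\in\mathbb R^d} f(x),\qquad f:=\frac1n\sum_{i=1}^n f_i .$$

For a batch $I$ of indices, write $f_I$ for the average of the corresponding losses. SAM (Foret et al., 2021) takes a descent step of rate $\eta$, using a gradient evaluated after an ascent step of length $\rho$.

**m-SAM and m-sharpness.** If the batch $\gamma_k$ of size $B$ is cut into micro-batches $I_1,\dots,I_{B/m}$ of size $m$, each with its own ascent step, one obtains *m-SAM*:

$$x_{k+1}=x_k-\frac{\eta m}{B}\sum_{j=1}^{B/m}\nabla f_{I_j}\Big(x_k+\rho\,\frac{\nabla f_{I_j}(x_k)}{\|\nabla f_{I_j}(x_k)\|}\Big).$$

The case $m=B$ is *mini-batch SAM*, and ascending along the full gradient instead gives *n-SAM*. Deleting the denominator gives three unnormalized (*USAM*) counterparts. The observed gain in generalization at small $m$ is called *m-sharpness*.

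The main theorem of Luo et al. (2025) attaches an SDE to each of these six algorithms, with weak error $O(\eta+\rho^2)$. For m-SAM and m-USAM, the drift contains a regularizer that grows as $m$ shrinks. Their proof expands the SDE's semigroup in two parameters and compares the one-step moments of the two processes. It then adapts Theorem 3 of Li et al. (2019) to pass from one step to many. That theorem in turn rests on bounds for derivatives of $\mathbb E g(X_t)$ with respect to the starting point.

This paper makes three contributions:

- We replace that chain of results by one elementary lemma about means (Lemma A.1), applied once to the iterates and once to the SDE.
- We obtain all six approximations, with the same SDEs, test functions and rate, under weaker hypotheses.
- We remove the log-concavity assumption from the accompanying statement that the SAM regularizer is monotone in $m$.

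Section 3 states the results. Appendices A–C contain the complete proof of the approximation theorems.

## 2 Related Work

**SAM and its SDEs.** Foret et al. (2021) reported m-sharpness, and Andriushchenko and Flammarion (2022) studied it further, together with USAM. The SDEs for mini-batch SAM and USAM are due to Compagnoni et al. (2023). The two-parameter statements proved here are due to Luo et al. (2025). Both works use the moment-matching method of Li et al. (2019), as does the recent thesis of Compagnoni (2026).

**Deterministic approximations.** It is known that gradient flow already approximates stochastic gradient descent to weak order one (Ankirchner and Perko, 2024; Bréhier et al., 2024). We borrow the idea of comparing with an ordinary differential equation. The usual way to make such a comparison is to compose the test function with the flow and bound two derivatives of the composition; see, for example, Allmeier and Gast (2021). We use only a single trajectory of the flow, and the SAM part of our drift need only be Lipschitz.

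**Mean-field estimates.** Controlling fluctuations by a martingale estimate and Gronwall's inequality is classical (Kurtz, 1970). The principle that the bias is of the order of the *squared* fluctuations appears in Gast (2017). The closest antecedent of Lemma A.1 is Gast et al. (2018). For population models run for a fixed number of steps, they use Taylor expansion to obtain a linear recursion for the bias, driven by the covariance. Our lemma is an inequality of this kind, adapted to two small parameters.

## 3 Theory

### 3.1 Notation and assumptions

Norms are Euclidean for vectors and Frobenius for matrices. The class $G^r$ consists of the $C^r$ functions whose derivatives of orders $0,\dots,r$ grow at most polynomially. Fix $T>0$, a starting point $x_0$, and a nondegenerate interval $P\subseteq(0,1)$ of radii, such as $(0,1)$ itself. Throughout, $\eta\in(0,1)$ and $\rho\in P$. Constants $C$, including those implicit in $O(\cdot)$, may depend on the fixed data and on the test function. They never depend on $\eta$, $\rho$, time, or the sampled batches.

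**Assumption 3.1.** Each $f_i$ lies in $G^3$. All sampled indices are independent and uniform on $\{1,\dots,n\}$.

Let $I$ be a random micro-batch and let $V(x):=\operatorname{Cov}(\nabla f_i(x))$ for uniform $i$. Then

$$\mathbb E f_I=f,\qquad \mathbb E\|\nabla f_I\|^2=\|\nabla f\|^2+\frac1m\operatorname{tr}V. \tag{1}$$

Two choices specify the six algorithms.

- **Normalization.** For USAM, put $\psi(v)=\frac12\|v\|^2$. For SAM, put $\psi(v)=\|v\|_\varepsilon:=(\|v\|^2+\varepsilon^2)^{1/2}$ with $\varepsilon\ge0$ fixed. This includes exact normalization ($\varepsilon=0$, with the convention $\nabla\psi(0)=0$) and the smoothing allowed in Remark C.1 of Luo et al.
- **Ascent batch.** Put $f_J=f_I$ for the m- and mini-batch variants, and $f_J=f$ for the n-variants. For the mini-batch and n-variants, take $m=B$.

Define the ascent direction and the regularizer by

$$u_I(x):=\nabla\psi(\nabla f_J(x)),\qquad R(x):=\mathbb E\,\psi(\nabla f_J(x)).$$

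Every variant then reads

$$x_{k+1}=x_k+\eta h_{\gamma_k}(x_k),\qquad h_\gamma(x):=-\frac mB\sum_{j=1}^{B/m}\nabla f_{I_j}\big(x+\rho u_{I_j}(x)\big). \tag{2}$$

The SDE that Luo et al. attach to it is

$$dX_t=-\nabla(f+\rho R)(X_t)\,dt+\sqrt{\frac{\eta m}{B}\,\Sigma_\rho(X_t)}\;dW_t,\qquad X_0=x_0, \tag{3}$$

where

$$\Sigma_\rho:=\operatorname{Cov}(\nabla f_I)+\rho\,(S+S^\top),\qquad S:=\operatorname{Cov}\big(\nabla f_I,\ \nabla^2f_I\,u_I\big).$$

**Assumption 3.2.** For each $\rho\in P$, the maps $\nabla(f+\rho R)$ and $\Sigma_\rho^{1/2}$ exist and are Lipschitz on $\mathbb R^d$.

This is condition (i) in the formal theorems of Luo et al., and we do not require its constants to be uniform in $\rho$. Those theorems also assume $f_i\in G^4$ and a Lipschitz condition (ii) on $\nabla h_\gamma$. We use neither the fourth derivatives nor condition (ii).

### 3.2 Overview of the two-parameter argument

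**Definition 3.3** (Luo et al., 2025). The process $X$ is an *order-$(1,1)$ weak approximation* of $(x_k)$ if each $g\in G^2$ admits a constant $C$ with

$$\max_{0\le k\le\lfloor T/\eta\rfloor}\big|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})\big|\le C\delta,\qquad \delta:=\eta+\rho^2 .$$

Let $y_t$ be the gradient flow of $f+\rho R$ from $x_0$. Both processes deviate from $y_t$ by $O(\sqrt\delta)$ in root mean square. A smooth function can therefore be linearized at $y_t$ at an expected cost of $O(\delta)$, after which only the mean deviation matters. This handles $g$ and $\nabla f$.

The remaining part of the drift, $\rho\nabla R$, needs no linearization. Freezing it at $y_t$ costs only $O(\rho\sqrt\delta)=O(\delta)$, because $\rho\le\sqrt\delta$. Hence we never differentiate the normalized gradient. The mean deviation then satisfies a linear integral inequality with forcing $O(\delta)$, and Gronwall's inequality finishes the proof.

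### 3.3 SDE approximation for USAM variants

**Theorem 3.4** (USAM SDEs; Theorems B.2, B.4 and B.7 of Luo et al.). *Under Assumptions 3.1 and 3.2, the solution of (3) is an order-$(1,1)$ weak approximation of each USAM variant. The regularizers are*

$$R=\frac12\|\nabla f\|^2+\begin{cases}0&\text{for n-USAM},\\[2pt] \frac1{2B}\operatorname{tr}V&\text{for mini-batch USAM},\\[2pt] \frac1{2m}\operatorname{tr}V&\text{for m-USAM}.\end{cases}$$

Thus m-USAM penalizes the variance of the gradient noise with a weight proportional to $1/m$.

### 3.4 SDE approximation for SAM variants

**Theorem 3.5** (SAM SDEs; Theorems C.2, C.4 and C.7 of Luo et al.). *Under Assumptions 3.1 and 3.2, for any fixed $\varepsilon\ge0$, the solution of (3) is an order-$(1,1)$ weak approximation of each SAM variant. The regularizers are*

$$R=\begin{cases}\|\nabla f\|_\varepsilon&\text{for n-SAM},\\ \mathbb E\|\nabla f_\gamma\|_\varepsilon&\text{for mini-batch SAM},\\ \mathbb E\|\nabla f_I\|_\varepsilon&\text{for m-SAM}.\end{cases}$$

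The next statement describes the dependence on $m$. For $\varepsilon=0$ it is Proposition 3.9 of Luo et al., without their log-concavity hypothesis. Its proof is in Appendix D.

**Proposition 3.6.** *Under Assumption 3.1, the quantity $R_m(x):=\mathbb E\|\nabla f_I(x)\|_\varepsilon$, with $|I|=m$, is nonincreasing in $m$, and*

$$\|\nabla f(x)\|_\varepsilon\le R_m(x)\le\Big(\|\nabla f(x)\|_\varepsilon^2+\frac1m\operatorname{tr}V(x)\Big)^{1/2}.$$

## 4 Conclusion

The SDE description of m-sharpness follows from a fluctuation bound and an equation for the mean. The error estimate uses the diffusion coefficient only through its size: $\sqrt\eta$ times a function of linear growth. Any other Lipschitz coefficient of that size, including zero, gives the same rate. An order-$(1,1)$ approximation therefore supports conclusions about the drift, where the regularizer appears. Singling out a diffusion coefficient requires a finer notion of approximation.

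## A General theory for order-(1,1) weak approximation

Let $(\gamma_k)$ be i.i.d. with finitely many values, and consider

$$x_{k+1}=x_k+\eta h_{\gamma_k}(x_k),\qquad dX_t=b(X_t)\,dt+\sqrt\eta\,\sigma(X_t)\,dW_t,\qquad X_0=x_0 .$$

The coefficients may depend on $\rho$, and $\sigma$ is Lipschitz for each $\rho$. Write $\bar h:=\mathbb E h_\gamma$. We assume:

- **(H1)** $b=b_0+\rho b_1$, where $b_0,b_1$ are fixed Lipschitz maps and the coordinates of $b_0$ lie in $G^2$.
- **(H2)** $\|h_\gamma(x)\|+\|\sigma(x)\|\le C(1+\|x\|)$.
- **(H3)** $\bar h=b+O(\rho^2)$ uniformly on each ball.

Let $y$ solve

$$y_t=x_0+\int_0^tb(y_s)\,ds. \tag{4}$$

All times below lie in $[0,T]$. By (H1) and Gronwall's inequality, $\|y_t\|\le C$. Recall that $\delta=\eta+\rho^2<2$.

**Lemma A.1** (Tracking the mean). *Let $Z$ be a right-continuous process and put $e_t:=Z_t-y_t$. Suppose that*

$$\mathbb E\|e_t\|^p\le C_p\,\delta\quad\text{for every }p\ge2, \tag{5}$$

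$$\mathbb EZ_t=x_0+\int_0^t\mathbb E\,b(Z_s)\,ds+O(\delta). \tag{6}$$

*Then $|\mathbb Eg(Z_t)-g(y_t)|\le C\delta$ for every $g\in G^2$.*

*Proof.* Let $\varphi\in G^2$. Since $y$ is bounded and $\nabla^2\varphi$ grows polynomially, Taylor's formula gives, for some $q\ge2$,

$$|\varphi(Z_t)-\varphi(y_t)-\nabla\varphi(y_t)\cdot e_t|\le C\big(\|e_t\|^2+\|e_t\|^q\big).$$

The vector $\nabla\varphi(y_t)$ is deterministic and bounded, so (5) yields

$$|\mathbb E\varphi(Z_t)-\varphi(y_t)|\le C\|\mathbb Ee_t\|+C\delta. \tag{7}$$

This applies to each coordinate of $b_0$. For the rest of the drift,

$$\rho\,\mathbb E\|b_1(Z_t)-b_1(y_t)\|\le C\rho\,\mathbb E\|e_t\|\le C\rho\sqrt\delta\le C\delta .$$

Subtracting (4) from (6) therefore gives

$$\|\mathbb Ee_t\|\le C\delta+C\int_0^t\|\mathbb Ee_s\|\,ds .$$

By Gronwall's inequality, $\|\mathbb Ee_t\|\le C\delta$. Now take $\varphi=g$ in (7). ∎

**Theorem A.2.** *Under (H1)–(H3), for every $g\in G^2$ and all $k\le T/\eta$,*

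$$|\mathbb Eg(x_k)-g(y_{k\eta})|+|\mathbb Eg(X_{k\eta})-g(y_{k\eta})|\le C\delta .$$

*In particular, $X$ is an order-$(1,1)$ weak approximation of $(x_k)$.*

*Proof.* We check (5) and (6) for each process.

*The iterates.* By (H2),

$$1+\|x_k\|\le(1+C\eta)^k(1+\|x_0\|)\le e^{CT}(1+\|x_0\|),$$

so all iterates lie in one fixed ball. Put $Z_t:=x_k$ for $k=\lfloor t/\eta\rfloor$. Summing the updates gives

$$Z_t=x_0+\int_0^tb(Z_s)\,ds+M_k+r_t, \tag{8}$$

where

$$M_k:=\eta\sum_{l<k}(h_{\gamma_l}-\bar h)(x_l),\qquad r_t:=\eta\sum_{l<k}(\bar h-b)(x_l)-(t-k\eta)\,b(x_k).$$

By (H3) and the boundedness of $b$ on the ball, $\|r_t\|\le C\delta$. The process $M$ is a martingale with increments bounded by $C\eta$. Hence $\mathbb EM_k=0$ and $\mathbb E\|M_k\|^2\le Ck\eta^2\le C\eta$. Taking expectations in (8) proves (6).

Subtracting (4) from (8), squaring, and using that $b$ is Lipschitz, we get

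$$\mathbb E\|e_t\|^2\le C(\eta+\delta^2)+C\int_0^t\mathbb E\|e_s\|^2\,ds .$$

Gronwall's inequality proves (5) for $p=2$. Every larger $p$ follows because $\|e_t\|\le C$.

*The SDE.* The rescaled deviation $U_t:=(X_t-y_t)/\sqrt\eta$ starts at $0$ and satisfies

$$dU_t=\frac{b(y_t+\sqrt\eta\,U_t)-b(y_t)}{\sqrt\eta}\,dt+\sigma(y_t+\sqrt\eta\,U_t)\,dW_t .$$

By (H1) and (H2), both coefficients are bounded by $C(1+\|U_t\|)$. The standard moment bound (Lemma C.1) gives

$$\mathbb E\|X_t-y_t\|^p\le C_p\,\eta^{p/2}\le C_p\,\delta\qquad(p\ge2),$$

which is (5). In particular $\mathbb E\int_0^T\|\sigma(X_s)\|^2ds<\infty$. The stochastic integral thus has mean zero, and (6) holds with no error term. ∎

## B SDE approximation for USAM and SAM variants

*Proof of Theorems 3.4 and 3.5.* By Assumption 3.2, $R$ is differentiable. We apply Theorem A.2 to (2) and (3), with

$$b_0=-\nabla f,\qquad b_1=-\nabla R,\qquad \sigma=\sqrt{m/B}\;\Sigma_\rho^{1/2}.$$

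Fix two distinct radii $\rho_1,\rho_2\in P$.

*(H1).* The maps $\nabla f$ and $\nabla R$ are linear combinations of $\nabla(f+\rho_1R)$ and $\nabla(f+\rho_2R)$, so they are Lipschitz. The coordinates of $\nabla f$ lie in $G^2$ because $f\in G^3$.

*(H2).* At $\rho=\rho_1$ and $\rho=\rho_2$ we have $\operatorname{tr}\Sigma_\rho=\|\Sigma_\rho^{1/2}\|^2$, so Assumption 3.2 gives

$$|\operatorname{tr}\Sigma_\rho(x)|\le C(1+\|x\|)^2 .$$

The trace is affine in $\rho$, so a bound of this form holds uniformly for $\rho\in[0,1]$. This controls $\sigma$. At $\rho=0$ the bound reads

$$\mathbb E\|\nabla f_I(x)-\nabla f(x)\|^2\le C(1+\|x\|)^2 .$$

Since $I$ is uniform on a finite set and $\nabla f$ is Lipschitz, every $\nabla f_I$ has linear growth. So does $u_I$, because $\|u_I\|\le1+\|\nabla f_J\|$. By (2), $h_\gamma$ has linear growth uniformly in $\rho$.

*(H3).* On any ball $u_I$ is bounded, and $f_I$ is $C^3$, so Taylor's formula gives

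$$\bar h(x)=-\mathbb E\,\nabla f_I\big(x+\rho u_I(x)\big)=-\nabla f(x)-\rho\,\mathbb E\big[\nabla^2f_I(x)\,u_I(x)\big]+O(\rho^2).$$

It remains to see that

$$\mathbb E[\nabla^2f_I\,u_I]=\mathbb E[\nabla^2f_J\,u_I]=\nabla R. \tag{9}$$

The first equality is trivial if $f_J=f_I$. If $f_J=f$, it holds because $u_I$ is deterministic and $\mathbb E\nabla^2f_I=\nabla^2f$.

The second equality is the chain rule, except when $\varepsilon=0$ and some $\nabla f_J(x)$ vanishes. To include that case, compute $\nabla R(x)\cdot v$ term by term as the limit of $\big(R(x+sv)-R(x-sv)\big)/(2s)$. A term with $\nabla f_J(x)=0$ satisfies

$$\|\nabla f_J(x\pm sv)\|=|s|\,\|\nabla^2f_J(x)v\|+o(s).$$

It therefore contributes $0$, in agreement with $u_I(x)=0$. This proves (9).

Theorem A.2 now applies. The stated formulas for $R$ follow from its definition and, for USAM, from (1). ∎

## C Auxiliary lemmas

Besides basic Itô calculus, we have used three textbook facts. The first is Gronwall's inequality: if $a\ge0$ is bounded and measurable and $a(t)\le A+L\int_0^ta(s)\,ds$ on $[0,T]$, with $A,L\ge0$, then $a(t)\le Ae^{Lt}$. The second is that an ODE or SDE with globally Lipschitz coefficients has a unique global (strong) solution from each starting point (Øksendal, 2003, Theorem 5.2.1). The third is the following moment bound.

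**Lemma C.1.** *Let $dU_t=\alpha_t\,dt+\beta_t\,dW_t$, with $U_0=0$ and $\|\alpha_t\|+\|\beta_t\|\le K(1+\|U_t\|)$. For each $p\ge2$ there is $c=c(p,K)$ such that $\mathbb E\|U_t\|^p\le e^{ct}$.*

*Proof.* Put $w(u):=(1+\|u\|^2)^{p/2}$. By Itô's formula, the drift of $w(U_t)$ is at most $c\,w(U_t)$. So $e^{-ct}w(U_t)$ is a nonnegative local supermartingale starting at $1$, and its expectation is at most $1$ by Fatou's lemma. ∎

## D Proof of Proposition 3.6

The function $\|\cdot\|_\varepsilon$ is convex, so the lower bound is Jensen's inequality. The upper bound follows from the Cauchy–Schwarz inequality and (1).

Monotonicity is a classical property of sample means (Marshall and Proschan, 1965). The mean of $m+1$ sampled gradients is the average of their $m+1$ leave-one-out means. Each of these has the law of $\nabla f_I(x)$ with $|I|=m$. Applying convexity and taking expectations gives $R_{m+1}(x)\le R_m(x)$. ∎
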